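\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\plog}{\operatorname{polylog}}

\begin{document}

\title{Any signal attenuation suffices: the sharp price of decentralization in multi-agent reinforcement learning over interference networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable multi-agent reinforcement learning (MARL) over networks rests on the premise that the total influence of distant agents is small. Wireless and radar networks can violate it: under free-space path loss in the plane, aggregate interference diverges with network size. We show that near-optimal local control does not need this premise. If local states are independent given a commonly observed state, and individual channel gains tend to zero with distance at any rate, then policies with observation radius $R$ approach the global centralized optimum. The guarantee is uniform in the number and placement of agents, and all power budgets are met exactly. For path-loss exponent $\alpha$, the worst-case loss per agent is $\Theta(R^{-\alpha/\max\{4,\alpha+1\}})$ in every dimension, up to a logarithm at $\alpha=3$. In free space it is $\Theta(R^{-1/2})$. We extend the guarantee to dynamics driven by actions and interference. For separated agents in dimension $d$, we show that near-optimal local policies can be learned from polylogarithmically many samples in quasi-polynomial time when $\alpha\ge d$, whereas approximating the optimum is NP-hard when $\alpha<d$.
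\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning (MARL) can scale to large networks only if agents lose little by acting on local information. The size of that loss is a basic question of the field, posed explicitly in \cite{zhang23}. Existing answers fall into two groups. Networked MARL bounds the \emph{combined} influence of all distant agents and then discards it. This yields approximate stationary points \cite{qu22,qu20}, and global guarantees under further weak-interaction or regularization hypotheses \cite{alfano,zhang23,zhang26}. Mean-field theory retains distant agents, but needs pairwise interactions to be weak. It also relies on exchangeability \cite{mondal}, a limiting interaction structure \cite{mekkaoui}, or convexity \cite{jackson}.

Interference networks belong to neither group. Nearby transmitters interact strongly. Distant ones are individually weak, but their sum need not be: gains of order $(\text{distance})^{-\alpha}$ are summable over a $d$-dimensional grid only if $\alpha>d$, and for no $\alpha$ if the density is unrestricted.

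Suttle, Sharma and Sadler \cite{suttle} proposed that signal attenuation is what enables decentralized MARL in such networks. They studied constrained power allocation for radars, where $\alpha=2$, and bounded the error of local value and gradient estimates. Their bounds grow with the number of radars outside the neighborhood, and they do not compare local policies with the centralized optimum. This leaves open whether a fixed radius suffices in an arbitrarily large network.

We show that it does, and we determine the radius required. Our contributions are: (i) a proof that \emph{any} decay of individual gains makes local policies globally near-optimal, with no summability, spacing, convexity or weak-coupling hypothesis (Theorem~\ref{thm:main}); (ii) an extension to controlled dynamics (Theorem~\ref{thm:dyn}); (iii) matching lower bounds for the signal-to-interference-plus-noise ratio (SINR) reward (Theorem~\ref{thm:lower}); (iv) a learning algorithm and a computational threshold at $\alpha=d$ (Theorem~\ref{thm:alg}). The main idea is that the far field created by a centralized policy can be described with a small fraction of a bit per agent. It can therefore be fixed \emph{before} the states are seen, at little cost. We combine shifted grids \cite{hochbaum,arora}, conditioning on a random sample as in dense optimization and correlation rounding \cite{akk,rt,jkr}, and Marton's transport inequality \cite{marton}. Acting on a simulated state coupled to the true one is borrowed from restless bandits \cite{hong}.

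\section{Problem Formulation}

We use the radar terminology of \cite{suttle}, although the model applies equally to communication links.

\subsection{Radar network model}

Radars $1,\dots,n$ have nominal positions in $\mathbb R^d$, possibly coincident, with distances $d_{ij}$. The state is $s=(s^0,s^1,\dots,s^n)$. All radars see the target state $s^0\in\mc S^0$, and $s^i\in\mc S^i$ is local to radar $i$. Radar $i$ selects a power $a^i\in\mc A^i\subset[0,1]$, where $0\in\mc A^i$. All these sets are finite. The interference at radar $i$, in units of its noise power, is
\begin{equation}
I^i=\sum_{j\ne i}G_{ij}(s^0,s^i,s^j)\,a^j,\qquad G_{ij}\ge0 .
\end{equation}
Radar $i$ earns $r^i(s^0,s^i,a^i,I^i)\in[0,1]$. It pays $c^i(s^0,s^i,a^i)\in[0,1]$, which is zero when $a^i=0$. The main example is the normalized SINR
\begin{equation}\label{eq:sinr}
r^i=\frac{h^i(s^0,s^i)\,a^i}{1+I^i},\qquad 0\le h^i\le1 .
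\end{equation}
This is the model of \cite{suttle} when each channel or noise parameter depends only on the target and the radars it concerns. There $G_{ij}$ includes an arbitrary bounded cross-correlation coefficient, and the radar range equations give $G_{ij}=O(d_{ij}^{-2})$.

\subsection{Constrained multi-agent MDP formulations}

A \emph{centralized} policy may use the entire history. We represent it by a limit point $q$ of its expected state-action frequencies, and write $J_{r^i}(q)$ and $J_{c^i}(q)$ for the mean reward and cost under $q$. A policy $\pi$ is \emph{$R$-local} if radar $i$ uses only target states, the states and past interference levels of radars within distance $R$, and a shared random seed independent of the system. Its long-run averages are $J_{r^i}(\pi)$ and $J_{c^i}(\pi)$. An $R$-local \emph{rule} is a deterministic memoryless $R$-local policy. Rules use only the one-hop neighborhoods of \cite{suttle}.

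Given regions $\mc D_i\subseteq\{1,\dots,n\}$ and budgets $u^i\ge0$, both problems of \cite{suttle} impose
\begin{equation}\label{eq:budget}
\textstyle\sum_{j\in\mc D_i}J_{c^j}\le u^i,\qquad i=1,\dots,n .
\end{equation}

\subsubsection{Sum-of-SINRs Maximization}
Problem $(P^{max})$ maximizes $\sum_iJ_{r^i}$ subject to \eqref{eq:budget}. Its value is $V^*$ over centralized policies and $V_R$ over $R$-local ones.

\subsubsection{Power Minimization with SINR Threshold}
Problem $(P^{min})$ minimizes $\sum_iJ_{c^i}$ subject to \eqref{eq:budget} and $J_{r^i}\ge\gamma_{min}$ for all $i$.

\section{Any signal attenuation enables decentralization}

This section bounds the loss of local policies from above and then from below.

\subsection{Long-Range Interference Issue}

Truncating at radius $R$ neglects interference as large as $\sum_{j:d_{ij}>R}G_{ij}$. For every fixed $R$, this can be unbounded in $n$. Nor can one simply replace the far field by its mean, since a centralized policy may correlate all the actions. We will instead replace it by a random estimate that carries little information about the states.

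\subsection{Signal Attenuation and Global Optimality}

For $x,y\ge0$, let
\[
\Delta(x,y)=\frac{|x-y|}{1+\max\{x,y\}} .
\]
Then $\Delta\le1$, and $\Delta(x+z,y+z)\le\Delta(x,y)$ for $z\ge0$.

\begin{assumption}[Attenuation]\label{as:att}
We have $G_{ij}\le g(d_{ij})$ in all states, where $g:[0,\infty)\to(0,\infty]$ is nonincreasing and $g=\infty$ on $[0,1)$. We write $g_\alpha$ for the profile equal to $x^{-\alpha}$ on $[1,\infty)$, with $\alpha>0$.
\end{assumption}

\begin{assumption}[Reward Regularity]\label{as:rew}
Each $r^i$ is nonincreasing in the interference. Changing the interference from $x$ to $y$ changes $r^i$ by at most $L\Delta(x,y)$, where $L\ge1$.
\end{assumption}

\begin{assumption}[Exogenous States]\label{as:exo}
The state is an ergodic Markov chain unaffected by actions. Under its stationary law $\mu$, the states $s^1,\dots,s^n$ are independent given $s^0$.
\end{assumption}

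\begin{remark}
The reward \eqref{eq:sinr} satisfies Assumption~\ref{as:rew} with $L=1$, as does the rate $\ln(1+\mathrm{SINR})$. Exogenous dynamics are also assumed in \cite{suttle}. Conditional independence is not, but Proposition~\ref{prop:limits} shows that it cannot simply be dropped.
\end{remark}

We need two lemmas. The first says that a sampling estimate of a sum stays accurate when groups of summands are redrawn independently given the sample.

\begin{lemma}\label{lem:sample}
Let $Y_j\ge0$ be finitely many functions of a random element $X$. Given $X$, let $\hat Y_j\in[0,\delta^2]$ be independent with means $Y_j$. Let $Z$ be any random element that determines $\hat Y$. Partition the indices into blocks $B$. Given $Z$, draw $\tilde Y$ with independent blocks $\tilde Y^B\sim\Law(Y^B|Z)$. If $F,\hat F,\tilde F$ are the sums of $Y,\hat Y,\tilde Y$, then
\[
\E\Delta(F,\hat F)\le\delta,\qquad \E\Delta(\tilde F,\hat F)\le4\delta .
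\]
\end{lemma}

\begin{proof}
We have $\E[\hat Y_j^2|X]\le\delta^2Y_j$. Hence $\E[\Delta(F,\hat F)|X]\le\delta\sqrt F/(1+F)\le\delta$.

For the second bound we may assume $\delta\le1/3$. Let $F_B,\hat F_B$ be the block sums and put
\[
\Xi=(F-\hat F)^2+\textstyle\sum_B(F_B-\hat F_B)^2 .
\]
Then $\E[\Xi|X]\le2\delta^2F$. Since $Z$ determines each $\hat F_B$,
\begin{align*}
\E[(\tilde F-\hat F)^2|Z]&=(\E[F|Z]-\hat F)^2+\textstyle\sum_B\operatorname{Var}(F_B|Z)\\
&\le\E[\Xi|Z].
\end{align*}
Thus $\E\Delta(\tilde F,\hat F)^2\le\E[\Xi/(1+\hat F)^2]$.

Condition on $X$. On the event $\hat F\ge F/2$ we have $(1+\hat F)^2\ge2F$, so this event contributes at most $\delta^2$. On its complement, $\Xi\le9F^2/4$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-\lambda\hat F}\le e^{-\lambda F+\lambda^2\delta^2F/2}$. Taking $\lambda=1/(2\delta^2)$ bounds the probability of the complement by $e^{-F/(8\delta^2)}$. Its contribution is therefore at most
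\[
\sup_{F\ge0}\tfrac94F^2e^{-F/(8\delta^2)}=576e^{-2}\delta^4\le81\delta^4 .
\]
It follows that $\E\Delta(\tilde F,\hat F)\le\delta+9\delta^2\le4\delta$.
\end{proof}

Let $W(\nu,\nu')$ be the least expected number of differing coordinates over couplings of $\nu$ and $\nu'$. It is a metric and is convex in each argument. Let $\MI$ denote mutual information in nats.

\begin{lemma}\label{lem:transport}
Let $\xi$ have at most $n$ independent finite-valued coordinates, partitioned into blocks. For any finite-valued $Z$,
\[
\sum_B\E\,W\big(\Law(\xi^B|Z),\Law(\xi^B)\big)\le\sqrt{n\MI(\xi;Z)/2}.
\]
\end{lemma}

\begin{proof}
Marton's inequality \cite{marton} states that $W(\nu,\nu')^2\le k\,\mathrm{KL}(\nu\|\nu')/2$ when $\nu'$ is a product law on $k$ coordinates. Relative to a product law, the divergences of the block marginals sum to at most the joint divergence. The joint divergence here has mean $\MI(\xi;Z)$. Now apply Cauchy--Schwarz.
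\end{proof}

Our main result is stated in terms of
\begin{equation}\label{eq:eps}
\mc E_g(R)=\inf_{0<\eta\le1}\Big\{\eta+\frac1R\int_0^R\min\Big\{1,\frac{g(x)}{\eta}\Big\}^{1/3}dx\Big\}.
\end{equation}
If $g(x)\to0$, then $\mc E_g(R)\to0$, since the averaged integral vanishes in the limit for each fixed $\eta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:att}--\ref{as:exo} hold. For every $R>0$ and centralized policy $q$, there is a mixture $\pi$ of $R$-local rules such that $J_{c^i}(\pi)\le J_{c^i}(q)$ for every $i$, and
\[
\frac1n\sum_i\big(J_{r^i}(q)-J_{r^i}(\pi)\big)_+\le C_d\,L\,\mc E_g(R),
\]
where $C_d$ depends only on $d$. In particular, $V^*-V_R\le C_dL\,\mc E_g(R)\,n$.
\end{theorem}

\begin{proof}
Choose $\eta$ attaining \eqref{eq:eps} within a factor of two. Put $\delta(x)=\min\{1,g(x)/\eta\}^{1/3}$.

\textbf{Step 1: Blocks.} Tile $\mathbb R^d$ by cubes of side $\ell=R/\sqrt d$, with a uniformly random shift. A block is the set of radars in one cube, and $B(i)$ is the block of $i$. Let $\tau_i$ be the distance from $i$ to the boundary of its cube. Put $\delta_i=\delta(\tau_i)$ and $\bar\delta=\frac1n\sum_i\delta_i$. Since $\Pr(\tau_i>x)=(1-2x/\ell)^d$ on $[0,\ell/2]$, the density of $\tau_i$ is at most $2d/\ell$. Hence
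\begin{equation}\label{eq:deltabar}
\E\bar\delta\le\frac{2d^{3/2}}R\int_0^R\delta(x)\,dx .
\end{equation}
Fix the shift. If $j\notin B(i)$, then $d_{ij}\ge\max\{\tau_i,\tau_j\}$. If also $\delta_i<1$, this gives
\begin{equation}\label{eq:key}
G_{ij}\le\eta\min\{\delta_i,\delta_j\}^3\le\eta\delta_j\cdot\delta_i^2 .
\end{equation}
The rest of the construction is made separately for each value of $s^0$, which we now fix and omit.

\textbf{Step 2: A sketch of the far field.} Draw a reference pair $X=(\bar s,\bar a)$ from $q(\cdot|s^0)$, independently of the true state $s$. Both $\bar s$ and $s$ have the product law $\mu(\cdot|s^0)$. Form a set $P$ by including each $j$ independently with probability $\eta\delta_j$. For $j\in P$, draw independent bits $b_j\sim\mathrm{Bernoulli}(\bar a^j)$. The \emph{sketch} is
\[
Z=\big(P,(\bar s^j,b_j)_{j\in P}\big).
\]
It is part of the shared seed. For $\sigma\in\mc S^i$, define
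\begin{align*}
F_i(\sigma)&=\textstyle\sum_{j\notin B(i)}G_{ij}(\sigma,\bar s^j)\,\bar a^j,\\
\hat F_i(\sigma)&=\textstyle\sum_{j\in P\setminus B(i)}G_{ij}(\sigma,\bar s^j)\,b_j/(\eta\delta_j).
\end{align*}
Given $X$, the terms of $\hat F_i(\sigma)$, taken as zero for $j\notin P$, are independent and unbiased for those of $F_i(\sigma)$. By \eqref{eq:key} they are at most $\delta_i^2$ if $\delta_i<1$. So Lemma~\ref{lem:sample} applies with $\delta=\delta_i$. If $\delta_i=1$, its conclusions hold trivially.

\textbf{Step 3: The policy.} Each block $B$ observes $s^B$. It draws a virtual state $\tilde s^{B\setminus P}$ given $s^{B\setminus P}$, using a $W$-optimal coupling of $\Law(s^{B\setminus P}|P)$ with $\Law(\bar s^{B\setminus P}|Z)$. For $j\in B\cap P$ it sets $\tilde s^j=\bar s^j$. It then draws $\tilde a^B\sim\Law(\bar a^B|Z,\bar s^B=\tilde s^B)$ and plays
\[
a^i=\tilde a^i\,\mathbf 1\{s^i=\tilde s^i\}.
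\]
Different blocks use independent parts of the seed for these draws. Given the seed, this is an $R$-local rule. Given $Z$, the pairs $(\tilde s^B,\tilde a^B)$ are independent, and for each $B$,
\begin{equation}\label{eq:law}
\Law(Z,\tilde s^B,\tilde a^B)=\Law(Z,\bar s^B,\bar a^B).
\end{equation}
Since $c^i(s^i,a^i)\le c^i(\tilde s^i,\tilde a^i)$, the claim about costs follows.

\textbf{Step 4: Few radars are silenced.} Given $(P,\bar s^P)$, the remaining reference states still have their product law. The rest of $Z$ consists of $|P|$ bits, so it carries at most $|P|\ln2$ nats about them. Let $e_i=\Pr(s^i\ne\tilde s^i)$. Lemma~\ref{lem:transport} and $\E|P|=n\eta\bar\delta$ give
\begin{equation}\label{eq:mismatch}
\textstyle\frac1n\sum_ie_i\le\eta\bar\delta+\sqrt{\eta\bar\delta}.
\end{equation}

\textbf{Step 5: Rewards.} Define
\begin{align*}
\tilde N_i&=\textstyle\sum_{j\in B(i)\setminus\{i\}}G_{ij}(\tilde s^i,\tilde s^j)\tilde a^j,\\
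\tilde F_i(\sigma)&=\textstyle\sum_{j\notin B(i)}G_{ij}(\sigma,\tilde s^j)\tilde a^j .
\end{align*}
Every radar with $s^j\ne\tilde s^j$ is silent. So $s^i=\tilde s^i$ implies $I^i\le\tilde N_i+\tilde F_i(s^i)$. By Assumption~\ref{as:rew}, the true reward of $i$ is always at least
\begin{multline*}
r^i\big(\tilde s^i,\tilde a^i,\tilde N_i+\hat F_i(\tilde s^i)\big)-\mathbf 1\{s^i\ne\tilde s^i\}\\
-L\Delta\big(\tilde F_i(s^i),\hat F_i(s^i)\big).
\end{multline*}
The first term depends only on $Z$ and the virtual variables of $B(i)$. By \eqref{eq:law}, its mean can be computed with the reference variables. The first bound of Lemma~\ref{lem:sample}, applied to $F_i(\bar s^i)$, shows that this mean is at least the mean reference reward minus $L\delta_i$.

The true state $s^i$ is independent of $Z$ and the virtual variables of the other blocks, jointly. We may therefore condition on $s^i=\sigma$ and apply the second bound of Lemma~\ref{lem:sample}. The last term costs at most $4L\delta_i$ in expectation.

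Radar $i$ thus loses at most $e_i+5L\delta_i$. Using \eqref{eq:mismatch} and averaging over $s^0$, we obtain for each fixed shift
\begin{equation}\label{eq:fixed}
\frac1n\sum_i\big(J_{r^i}(q)-J_{r^i}(\pi)\big)_+\le7L\bar\delta+\eta .
\end{equation}
Averaging over the shift with \eqref{eq:deltabar} finishes the proof.
\end{proof}

There are finitely many rules, so the mixture can be run as a preset schedule, with only a common clock. Without budgets, a single rule attains the bound on $V^*-V_R$. For $(P^{min})$, the theorem gives a local policy that meets the budgets, costs no more than the centralized optimum, and has mean SINR shortfall $O(\mc E_g(R))$.

For $g=g_\alpha$, the second term in \eqref{eq:eps} is $O(\eta^{-1/3}R^{-\alpha/3})$ if $\alpha<3$, $O(\eta^{-1/3}R^{-1}\log R)$ if $\alpha=3$, and $O(\eta^{-1/\alpha}R^{-1})$ if $\alpha>3$. Balancing it against $\eta$ gives, for $R\ge2$,
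\begin{equation}\label{eq:rates}
\mc E_{g_\alpha}(R)=\begin{cases}O(R^{-\alpha/4}),&\alpha<3,\\ O((R^{-1}\log R)^{3/4}),&\alpha=3,\\ O(R^{-\alpha/(\alpha+1)}),&\alpha>3.\end{cases}
\end{equation}

\subsection{Controlled Dynamics}

Queues, batteries and track quality respond to actions and interference. We next allow this, together with direct interaction between nearby states.

\begin{assumption}[Controlled States]\label{as:dyn}
The target is an autonomous ergodic Markov chain. Gains and costs depend on the state only through $s^0$. Given the past, all next states are independent, with $s^i_{t+1}\sim p^i(\cdot|s_t,a^i_t,I^i_t)$. For $s,\bar s$ with the same target state,
\begin{multline*}
d_{TV}\big(p^i(\cdot|s,a^i,x),p^i(\cdot|\bar s,a^i,y)\big)\\
\le\textstyle\sum_jC_{ij}\mathbf 1\{s^j\ne\bar s^j\}+L\Delta(x,y).
\end{multline*}
Here $C_{ij}\ge0$ vanishes for $d_{ij}\ge1$, and $\sum_iC_{ij}\le\rho<1$ for all $j$.
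\end{assumption}

This resembles the Dobrushin-type condition of \cite{qu20}, with column sums in place of row sums. It places no smallness condition on the effect of actions or interference.

\begin{theorem}\label{thm:dyn}
Let Assumptions \ref{as:att}, \ref{as:rew} and \ref{as:dyn} hold. For every centralized $q$, every $R>0$ and every integer $T\ge1$, there is an $(R+1)$-local policy $\pi$ with $J_{c^i}(\pi)=J_{c^i}(q)$ for all $i$, and
\[
\frac1n\sum_i|J_{r^i}(q)-J_{r^i}(\pi)|\le\frac{T^{-1}+C_dL|\mc S^0|^{T/2}\mc E_g(R)}{1-\rho}.
\]
\end{theorem}

\begin{proof}
Take $\eta$, the blocks and $\delta_i$ from Step 1 above. The policy runs in epochs of length $T$, each with a fresh seed.

\textbf{Step 1: Reference trajectories.} As a limit of frequencies, $q$ is invariant under the Markov policy $q(a|s)$. For each possible target path $w=(w_0,\dots,w_{T-1})$, simulate a trajectory $X^w=(\bar s_t,\bar a_t)_{t<T}$ of this policy, started from $q$ and conditioned on $w$. Since the target is autonomous, we can make two trajectories agree for as long as their paths do. They form a forest with at most $T|\mc S^0|^T$ nodes.

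Draw one set $P$ as before, and draw bits $b_j$, $j\in P$, at every node. Let $Z$ consist of $P$ and all the bits. Gains do not involve local states, so $Z$ determines $\hat F_i$ at every node. Also,
\begin{equation}\label{eq:info}
\MI(X^w;Z)\le T|\mc S^0|^T\,n\eta\bar\delta .
\end{equation}
Condition from now on on the true target path $w$. The laws used below at time $t$ depend only on $w_0,\dots,w_t$, so the policy is causal.

\textbf{Step 2: The policy.} Block $B$ generates a virtual trajectory $(\tilde s^B_t,\tilde a^B_t)$ sequentially from the law of its reference trajectory given $Z$. It always plays $a^B_t=\tilde a^B_t$. The initial virtual state and all virtual actions are drawn with the block's own part of the seed.

Let $\nu^B_t$ be the required law of $\tilde s^B_{t+1}$, given $Z$ and the block's virtual past. Let $p^B_t$ be the product law of its true next state. The block knows $p^B_t$ from the states within distance $1$ and its measured interference levels. On seeing $s^B_{t+1}$, it draws $\tilde s^B_{t+1}$ using a $W$-optimal coupling of $p^B_t$ and $\nu^B_t$.

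Given the whole past, the true next states of distinct blocks are independent. Hence the virtual next states are independent with laws $\nu^B_t$. By induction, the virtual trajectories are independent given $Z$, and each has its reference conditional law. So Lemma~\ref{lem:sample} applies at each time, with $\tilde F_i$ the true interference from outside $B(i)$.

\textbf{Step 3: Tracking.} Let $M_t=\sum_i\Pr(s^i_t\ne\tilde s^i_t)$. Let $\hat p^B_t$ be the product of the kernels $p^i$, $i\in B$, evaluated at the block's virtual states and actions, at arbitrary fixed states outside $B$, and with outside interference $\hat F_i$. If $\delta_i<1$, then $\tau_i\ge1$, so $p^i$ does not involve local states outside $B$. For product laws, $W$ is at most the sum of the coordinate total variation distances. Assumption~\ref{as:dyn} and Lemma~\ref{lem:sample} give
\[
\textstyle\sum_B\E W(p^B_t,\hat p^B_t)\le\rho M_t+4Ln\bar\delta .
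\]

The distance $W(\hat p^B_t,\nu^B_t)$ depends only on $Z$ and one block's virtual past, so we compute its mean in the reference process. Let $\mc H_t$ be the full reference history through $\bar a_t$. By convexity, replacing $\nu^B_t$ by $\Law(\bar s^B_{t+1}|Z,\mc H_t)$ cannot decrease this mean. Now pass through $\Law(\bar s^B_{t+1}|\mc H_t)$ by the triangle inequality. The first bound of Lemma~\ref{lem:sample}, and Lemma~\ref{lem:transport} conditioned on $\mc H_t$, yield
\[
\textstyle\sum_B\E W(\hat p^B_t,\nu^B_t)\le Ln\bar\delta+\sqrt{n\iota_t},
\]
where $\iota_t=\MI(\bar s_{t+1};Z|\mc H_t)$. Therefore
\[
M_{t+1}\le\rho M_t+5Ln\bar\delta+\sqrt{n\iota_t}.
\]
The chain rule gives $\sum_t\iota_t\le\MI(X^w;Z)$. Summing over $t$ with $M_0\le n$ and \eqref{eq:info},
\[
\frac{1-\rho}{nT}\sum_{t<T}M_t\le\frac1T+5L\bar\delta+|\mc S^0|^{T/2}\sqrt{\eta\bar\delta}.
\]

\textbf{Step 4: Rewards and costs.} The true interference equals the virtual interference. Comparing through $\hat F_i$ as before, the mean true and reference rewards of $i$ at time $t$ differ by at most $\Pr(s^i_t\ne\tilde s^i_t)+5L\delta_i$. The mean costs are equal. Over successive epochs, the law of $w$ tends to the stationary path law, under which each reference step has law $q$. Averaging over time, $w$ and the shift proves the claim.
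\end{proof}

When $|\mc S^0|=1$, a large $T$ recovers the rate of Theorem~\ref{thm:main}. For any fixed $\mc S^0$, letting $T$ grow slowly with $R$ still makes the loss vanish uniformly in $n$ whenever $g(x)\to0$.

\subsection{Matching Lower Bounds}

Let $\Gap_g(R)$ be the supremum of $(V^*-V_R)/n$ over all networks in $\mathbb R^d$ satisfying Assumptions \ref{as:att}--\ref{as:exo} with $L=1$.

\begin{theorem}\label{thm:lower}
For $R\ge2$ and every $d$, there are constants $c,c_\alpha>0$, independent of $R$, such that:
\begin{enumerate}
\item[(i)] $\Gap_g(R)\ge c\min\{1,g(2R)\}^{1/4}$ for every $g$;
\item[(ii)] $\Gap_{g_\alpha}(R)\ge c_\alpha R^{-\alpha/(\alpha+1)}$.
\end{enumerate}
Both bounds hold with reward \eqref{eq:sinr}, symmetric constant gains and no budgets. Consequently $\Gap_g(R)\to0$ if and only if $g(x)\to0$, and for $\alpha\ne3$,
\[
\Gap_{g_\alpha}(R)=\Theta\big(R^{-\alpha/\max\{4,\alpha+1\}}\big).
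\]
At $\alpha=3$ this holds up to a factor $(\log R)^{3/4}$.
\end{theorem}

\begin{proof}
The consequences follow from (i), (ii), Theorem~\ref{thm:main} and \eqref{eq:rates}. We use $\mc A^i=\{0,1\}$ and states redrawn independently at each step. It then suffices to study one step, conditioning on the past and the seed.

A \emph{switch} is a set of $2m$ radars at one position, split into groups $+$ and $-$ of size $m$. The gain is $n$ between its two groups and $0$ within a group. In a \emph{random} switch the $h^i$ are independent and uniform on $\{1/2,1\}$. In a \emph{fixed} switch $h^i=3/4$. The gains between any radar and all other switches will sum to at most $1/4$.

Any joint action can be normalized as follows. First silence every switch with active radars in both groups. This loses at most $n/(n+1)<1$ in total. Then, in each switch, turn on the whole active group, or the $+$ group if none is active. Each activation earns at least $2/5$ and costs the others at most $1/4$. Each switch does this using only its own actions, so locality is preserved. Up to a loss of $1$, a policy thus selects one sign per switch.

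Let $h_k^\pm$ be the sum of $h^i$ over a group of switch $k$. Put $\xi_k=(h_k^+-h_k^-)/2$. In a random switch, $\xi_k$ is a sum of $2m$ independent fair signs times $1/8$. We will use that a sum $S$ of $k$ independent fair signs has $\E S^4\le3k^2$, and hence $\E|S|\ge\sqrt{k/3}$ by H\"older's inequality.

\textbf{Part (i).} Let $m$ be the least power of two that is at least $\max\{m_0,g(2R)^{-1/2}\}$, with $m_0$ a large constant. Place $m$ random switches at one point, with signs $x_k$. Place $m$ fixed switches at a point at distance $2R$, with signs $y_l$. Let $H$ be an $m\times m$ Hadamard matrix and $\beta=1/20$. Between group $\sigma$ of random switch $k$ and group $\sigma'$ of fixed switch $l$, set the gain to $\beta/m^2$ if $\sigma\sigma'H_{kl}=-1$, and to $0$ otherwise. Other gains between switches are $0$. Assumption~\ref{as:att} holds, and each radar's gains to other switches sum to $\beta$.

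The active group of random switch $k$ sees interference $\frac\beta2(1-z_k)$, where $z_k=x_k(Hy)_k/m$ and $\sum_kz_k^2=1$. With $b=1+\beta/2$, its reward is
\[
h_k^{x_k}\Big(\frac1b+\frac{\beta z_k}{2b^2}+O(z_k^2)\Big).
\]
The quadratic terms sum to $O(m)$. Replacing $h_k^{x_k}$ by $3m/4$ in the linear terms changes their sum by at most $(\sum_{k,\pm}(h_k^\pm-3m/4)^2)^{1/2}$, whose mean is $O(m)$. The fixed switches are treated in the same way. So $b$ times the expected total reward equals a policy-independent constant plus
\[
\E\big[\xi\cdot x+\theta\,x^THy\big]+O(m),\qquad\theta=\tfrac{3\beta}{4b}<\tfrac1{25}.
\]
A centralized policy can take $x=\operatorname{sign}\xi$, breaking ties by fair coins, and $y=\operatorname{sign}(H^Tx)$. The expectation is then at least $m\E|\xi_1|+\theta m^{3/2}/\sqrt3$.

For a local policy, $y$ does not depend on $\xi$. Put $v=\theta Hy$, so that $\sum_kv_k^2=\theta^2m^2$. The variable $\xi_k$ is symmetric, lies in $\frac14\mathbb Z$, and has atoms at most $m^{-1/2}$. Hence
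\[
\E|\xi_k+v_k|=\E\max\{|\xi_k|,|v_k|\}\le\E|\xi_k|+|v_k|\frac{8|v_k|+1}{\sqrt m}.
\]
The local expectation is at most $m\E|\xi_1|+8\theta^2m^{3/2}+\theta m$. Since $8\theta<1/\sqrt3$, the gap is $\Omega(m^{3/2})$ for large $m_0$. Dividing by $n=4m^2$ proves (i).

\textbf{Part (ii).} The construction follows the domain scaling of random-field spin chains \cite{imry}. Place $2N$ switches on a line with spacing $m^{1/\alpha}$, where $m$ and $N$ are powers of two and $Nm^{1/\alpha}>R$. The first $N$ are random and the others fixed. Between opposite-sign groups of consecutive switches, set the gain to $1/(8m)\le g_\alpha(m^{1/\alpha})$. Other gains between switches are $0$.

Call $k$ a \emph{wall} if the signs satisfy $x_k\ne x_{k+1}$. A switch adjacent to $w\le2$ walls earns $h_k^{x_k}/(1+w/8)\le h_k^{x_k}-mw/20$. Up to a policy-independent term, the total reward is therefore at most
\begin{equation}\label{eq:chain}
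\xi\cdot x-\tfrac m{10}\,\#\{\text{walls}\},
\end{equation}
with equality if there are no walls. The best constant sign gives a centralized value of $\E|\sum_k\xi_k|\ge\sqrt{Nm/96}$.

Under a local policy, $x_{2N}$ does not depend on $\xi$, so $\E[x_{2N}\sum_k\xi_k]=0$. Let $A$ range over the maximal intervals on which $x_k\ne x_{2N}$, and put $S_A=\sum_{k\in A}\xi_k$. Each interval ends in its own wall. The mean of \eqref{eq:chain} is thus at most
\[
\E\sum_A\big(2|S_A|-\tfrac m{10}\big)_+\le\frac{16000}{m^3}\,\E\sum_AS_A^4 .
\]
Each $A\cap[1,N]$ is a disjoint union of dyadic intervals $D$, with at most two of each length. Since the $A$ are disjoint, Minkowski's inequality gives
\[
\Big(\sum_AS_A^4\Big)^{1/4}\le2\sum_{j=0}^{\log_2N}\Big(\sum_{|D|=2^j}S_D^4\Big)^{1/4}.
\]
The inner sum has mean at most $N2^jm^2$. A second use of Minkowski's inequality gives $\E\sum_AS_A^4=O(N^2m^2)$. The local value is therefore $O(N^2/m)+1$.

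Take $N=\vartheta m$ for a sufficiently small constant $\vartheta$. The centralized value is $\Omega(\sqrt\vartheta\,m)$ and the local one is $O(\vartheta^2m)+1$. For large $m$, the gap per radar is $\Omega(1/m)$, since $n=4\vartheta m^2$. The condition $Nm^{1/\alpha}>R$ can be met with $m=O(R^{\alpha/(\alpha+1)})$.
\end{proof}

In free space, a radius of order $\varepsilon^{-2}$ is thus necessary and sufficient for worst-case loss $\varepsilon$ per radar. The examples have $V^*=\Theta(n)$ and also satisfy Assumption~\ref{as:dyn}. They use clustered radars, so faster rates may hold under a spacing condition.

We close the section with two limits on Theorem~\ref{thm:main}. Call a network \emph{separated} if $d_{ij}\ge1$ for all $i\ne j$.

\begin{proposition}\label{prop:limits}
Fix any $R\ge1$.
\begin{enumerate}
\item[(i)] If $\alpha\le d$, there is a separated network satisfying Assumptions \ref{as:att}--\ref{as:exo} with $g_\alpha$ in which a centralized policy attains $\gamma_{min}=1/2$, but no $R$-local policy attains $\gamma_{min}=0.34$.
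\item[(ii)] Without conditional independence, $(V^*-V_R)/n$ can be at least $1/10$, for every $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:sinr}, with no budgets and states redrawn at each step.

\textbf{Part (i).} Put radar $1$ at the origin, with $h^1$ uniform on $\{0,1\}$. Put the others at lattice points farther than $R$ from it, with $h^j=1$. Let $G_{1j}=G_{j1}=d_{1j}^{-\alpha}$ and let all other gains vanish. As $\alpha\le d$, we can arrange $\Gamma=\sum_jG_{1j}\ge100$. Centrally, let radar $1$ transmit alone when $h^1=1$, and let all the others transmit otherwise. Every radar earns $1/2$.

Suppose a local policy gives every radar at least $\gamma$. Then $X=I^1/\Gamma\in[0,1]$ is independent of $h^1$ and has long-run mean at least $\gamma$. By convexity, $1/(1+\Gamma X)\le1-X\Gamma/(1+\Gamma)$. So $2\gamma\le1-\gamma\Gamma/(1+\Gamma)$, which forces $\gamma<0.34$.

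\textbf{Part (ii).} Place two groups of $m$ radars at distance $2R$, with gain $9/m\le g(2R)$ across groups and $0$ within them. The first group shares one uniform $h\in\{0,1\}$. The second has $h=1/2$. Activating the better group earns $3m/4$. Locally, the active fraction $y$ of the second group is independent of the first group's state. The mean reward given $y$ is at most $\frac m2(\frac1{1+9y}+y)\le0.55m$, by convexity.
\end{proof}

For planar free-space radar networks, the two problems of \cite{suttle} therefore behave differently. A fixed radius nearly solves $(P^{max})$ for all $n$. In $(P^{min})$ it secures the thresholds approximately on average, but it cannot secure them for every radar.

\section{Algorithms}

The policy in Theorem~\ref{thm:main} is built from a centralized one. We now show how to find a near-optimal local policy directly, in a regime that includes separated planar radar networks. Gains, rewards and costs are known, and $\mu$ is unknown. Planning is centralized and execution is local. Algorithm~\ref{alg} combines shifted dissections \cite{arora}, low-rank approximation \cite{fk} and multiplicative weights \cite{fs}. Its steps are specified in the proof below.

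\begin{algorithm}[t]
\caption{Global SINR Maximization with Local Rules}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\varepsilon$, independent samples from $\mu$
\STATE draw nested grids and drop badly separated pairs
\STATE form the empirical model $\hat\mu$
\FOR{$v=0,\varepsilon,2\varepsilon,\dots\le1$}
\STATE seek mean reward $v$ subject to \eqref{eq:budget} by multiplicative weights, finding best responses by dynamic programming
\ENDFOR
\RETURN the schedule for the largest successful $v$, with an $O(\varepsilon)$ fraction of silent steps
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider separated networks satisfying Assumptions \ref{as:att}--\ref{as:exo} with $g=g_\alpha$. Fix $d$, $\alpha$, $L$, a bound on the sizes of all $\mc S^i$ (including $\mc S^0$) and $\mc A^i$, and a positive lower bound on $u^i/|\mc D_i|$.
\begin{enumerate}
\item[(i)] Let $\alpha\ge d$. Fix $\varepsilon\in(0,1)$ and $R$ with $\mc E_g(R)\le\varepsilon$. Algorithm~\ref{alg} uses $O_{\varepsilon,R}(\log^3n)$ samples and expected time $\exp(\plog n)$. With probability at least $1-1/n$, it returns a periodic schedule of $R$-local rules that satisfies \eqref{eq:budget} and has value at least $V^*-O(\varepsilon)n$.
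\item[(ii)] If $\alpha<d$, there is an $\varepsilon>0$ for which approximating $V^*$ within $\varepsilon n$ is NP-hard, even with a single state and no budgets.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).} Constants in $O(\varepsilon)$ do not depend on $\varepsilon$, $R$ or $n$. Those in $\plog n$ may depend on $\varepsilon$ and $R$.

\emph{Grids.} By packing, the $k$th nearest radar is at distance $\Omega(k^{1/d})$. So $\sum_{j\ne i}g(d_{ij})\le\Lambda$ for some $1\le\Lambda=O(\log n)$. Put $K=\Lambda/\varepsilon$ and $\ell=R/\sqrt d$. Let $b=O(R^d)$ bound the size of a block.

Take nested grids of sides $\ell2^k$, $0\le k\le k_*$, with a common uniform shift. Choose $k_*$ logarithmic in $n$ so that the top side exceeds $K(nb/\varepsilon^2)^{1/d}$. Drop the pair $(i,j)$ if $d_{ij}>(n/\varepsilon)^{1/d}$, or if a grid of side at least $Kd_{ij}$ separates it. The latter has probability $O(1/K)$. Every retained pair lies in one top cube.

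The sum of $g(d_{ij})$ over dropped pairs has mean $O(\varepsilon n)$, and $\E\bar\delta=O(\varepsilon)$ by \eqref{eq:deltabar}. Redraw the shift until both quantities are at most four times these bounds. Each draw succeeds with probability at least $1/2$. Ignoring dropped pairs then changes any policy's value by $O(\varepsilon n)$. Call a rule a \emph{block rule} if each block acts on $s^0$ and its own states. By \eqref{eq:fixed}, some feasible mixture of block rules has value $V^*-O(\varepsilon n)$.

\emph{Estimation.} By Hoeffding's inequality, the stated number of samples puts the empirical law of every pair $(s^0,s^i)$ within total variation $\varepsilon/(b\Lambda)$ of the truth, with probability at least $1-1/n$. Let $\hat\mu$ be the conditionally independent law with these marginals. Couple $\mu$ and $\hat\mu$ by first coupling $s^0$ and then each $s^i$. The inputs of any one block differ with probability $O(\varepsilon/\Lambda)$. Since gains sum to at most $\Lambda$, each radar's mean reward and cost under any block rule change by $O(\varepsilon)$. We may therefore plan with $\hat\mu$.

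\emph{Best responses.} Given prices $\lambda_i\ge0$, we maximize $\sum_i(J_{r^i}-\lambda_iJ_{c^i})$ over block rules, within $O(\varepsilon n)$. Each $s^0$ is handled separately. Call \emph{leaves} the cubes of the smallest grid with side at least $K(b/\varepsilon^2)^{1/d}$. A leaf holds $\plog n$ radars. Its states and block rules can be enumerated in time $\exp(\plog n)$.

Retained gains between leaves are at most $\varepsilon^2/b$. Given the states in its leaf, the outside interference at $i$ is a sum of independent block terms in $[0,\varepsilon^2]$. Replacing it by its mean $M=M(i,s^i)$ changes the mean reward by at most $L\varepsilon\sqrt M/(1+M)\le L\varepsilon$.

Let $y(j,\sigma)=\E[a^j\mathbf 1\{s^j=\sigma\}]$, so that $\|y\|_2\le\sqrt n$. The vector of means is $\sum_QG_Qy$. Here $Q$ ranges over cubes above the leaves, and $G_Q$ holds the retained gains of pairs whose smallest common cube is $Q$. Its rows and columns are indexed by radar-state pairs. If $Q$ has side $D$, then $G_Q$ has $O(D^d)$ nonzero rows and columns, and entries at most $(2K/D)^d$. So $\|G_Q\|_F=O(K^d)$.

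Discard the singular values of $G_Q$ below $\varepsilon/k_*$. At most $\plog n$ remain. Matrices at one level have disjoint row and column supports, so the total error has operator norm at most $\varepsilon$. The means change by $O(\varepsilon n)$ in $\ell^1$, also after clipping negative values to zero. The objective therefore changes by $O(\varepsilon n)$.

Let $z_Q$ list the inner products of $y$ with the remaining right singular vectors of $G_Q$. A leaf's objective now depends only on its own rule and on $z_Q$ for its ancestors $Q$. Each $z_Q$ is a sum of contributions from leaves. Round these to a grid of inverse-polynomial mesh, fine enough to cost $O(\varepsilon n)$ in total.

For each nonempty cube $Q$, tabulate the best objective of its radars given two data: the vectors $z_{Q'}$ of all strict ancestors $Q'$, and the contribution of $Q$ to each of them. These are $\plog n$ numbers with polynomially many values each. Fill the leaf tables by enumeration. At any other cube, enumerate $z_Q$ and compatible entries of its at most $2^d$ children, requiring their contributions to $z_Q$ to sum to $z_Q$. This solves the rounded problem exactly in time $\exp(\plog n)$.

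\emph{Budgets.} For each $v$, consider the zero-sum game in which one player picks a block rule and the other picks one of the $n+1$ bounded payoffs
\[
\frac1n\sum_jJ_{r^j}-v,\qquad1-\frac1{u^i}\sum_{j\in\mc D_i}J_{c^j}\quad(1\le i\le n).
\]
The priced problem supplies $O(\varepsilon)$-best responses. Multiplicative weights has average regret $O(\varepsilon)$ after $O(\varepsilon^{-2}\log n)$ rounds \cite{fs}. The uniform mixture of the responses thus guarantees the game value up to $O(\varepsilon)$.

For $v\le V^*/n$ the game value is at least $-O(\varepsilon)$. So all payoffs of the mixture are at least $-C\varepsilon$, for a fixed constant $C$. Call $v$ successful if this holds, and take the largest successful $v$. Its mixture has true value at least $V^*-O(\varepsilon n)$ and regional costs at most $(1+O(\varepsilon))u^i$. Silencing the network in an $O(\varepsilon)$ fraction of steps restores \eqref{eq:budget}.

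\textbf{Part (ii).} Maximum independent set in cubic graphs is APX-hard \cite{ak}. On $N$ vertices the optimum $k$ is at least $N/4$. So it is NP-hard to approximate $k$ within $\varepsilon_0N$, for some $\varepsilon_0>0$.

Replace each vertex by $m$ radars with $h^i=1$ and $\mc A^i=\{0,1\}$. Place all $n=Nm$ radars on lattice points in a set of diameter $O(n^{1/d})$. Let the gain be $\Gamma/m$ between adjacent groups and $0$ otherwise, with $\Gamma=\lceil2/\varepsilon_0\rceil$. Since $\alpha<d$, Assumption~\ref{as:att} holds for some $m$ polynomial in $N$. With active fractions $x_v$, the total reward is
\[
m\sum_v\frac{x_v}{1+\Gamma\sum_{u\sim v}x_u}.
\]
This is convex in each $x_v$, so it has a binary maximizer. At a binary point, the active vertices with no active neighbor form an independent set, and each other vertex contributes at most $m/\Gamma$. Hence $k/N\le V^*/n\le k/N+\varepsilon_0/2$. Take $\varepsilon=\varepsilon_0/2$.
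\end{proof}

\section{Conclusion}

With conditionally independent local states, decay of individual gains is necessary and sufficient for local policies to approach the centralized optimum uniformly over networks. For power laws, the loss has exponent $\alpha/\max\{4,\alpha+1\}$. The comparison of $\alpha$ with $d$ plays no part in this, but it does affect per-radar guarantees and the cost of planning. Open problems include polynomial-time and fully distributed training at $\alpha=d$, sharp rates for separated networks, the logarithm at $\alpha=3$, and removing the factor $|\mc S^0|^{T/2}$ from Theorem~\ref{thm:dyn}.

\end{document}
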